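# Self-Damped Decentralized Multi-Task Extreme Learning Machines: Linear Convergence to Local Minimizers at Every Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-task learning with extreme learning machines (ELMs), networked agents fit a shared representation and private output weights on top of a random hidden layer. Ye, Xiao and Skoglund proposed an alternating direction method of multipliers (ADMM) for this nonconvex problem and stated that it converges to a stationary point. We show that their iteration can fail to reach consensus. We then give a modification, with the same messages and subproblems, in which each agent damps its private update by a local rule. It converges to a stationary point for every positive penalty, connected graph, data set and initialization, without knowledge of a global smoothness constant or a spectral gap. For softplus or arctangent nodes and any training set, the convergence is linear with probability one over the hidden layer. The same holds for sigmoid nodes with rationally independent inputs. From almost every initialization the limit is then a local minimizer, provided the proximal weights avoid an explicit null set. Examples show that our condition on these weights is sharp and that no constant damping works for all data.

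## I. Introduction

Tasks with few samples can compensate by sharing a representation [2]. When their data lie on different machines, the representation has to be learned through messages between neighbors. Ye, Xiao and Skoglund [1] studied this problem for ELMs [3], whose hidden layer is drawn at random and never trained. Their algorithm DMTL-ELM and its first-order variant FO-DMTL-ELM are hybrid Jacobian and Gauss–Seidel proximal ADMM schemes. Theorems 1 and 2 of [1] state that both converge to a stationary point for any penalty, once the proximal weights exceed a bound that grows with the number of agents. No rate is given, and saddle points are not excluded.

Other analyses of nonconvex ADMM rely on a large penalty [4], [5]. In [6], a proximal primal-dual method attains an $O(1/k)$ stationarity rate on general graphs and is extended to matrix factorization. Its fixed penalty must exceed a threshold set by the smoothness constant and the Laplacian spectrum. In [7], primal-dual methods are shown to avoid strict saddles when the gradient is Lipschitz. The recent work [8] removes that assumption for a Bregman ADMM on star networks, but leaves convergence to be established separately. In [9], gradient tracking with a tuned step size is shown to reach second-order stationary points, at a rate governed by an unspecified Łojasiewicz exponent. Decentralized methods without tuning are available for strongly convex problems [10] and, with sublinear rates, for smooth nonconvex ones [11].

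Linear rates for factorized models usually rest on assumptions about the data. In [12], decentralized representation learning is analyzed for Gaussian features and a planted low-rank model. The Łojasiewicz exponent $1/2$ is obtained in [13] under a restricted conditioning assumption, and exponents for matrix factorization and sensing are computed in [14]. In [15], weight decay is shown to leave the minimizers of linear networks non-isolated, so the Hessian cannot simply be assumed nonsingular.

To our knowledge, convergence at an arbitrary fixed penalty has not been proved for this problem, and neither has a linear rate for arbitrary training data. Our contributions are the following.

- We give a two-agent counterexample to Theorems 1 and 2 of [1], so some change to the algorithm or its conditions is needed.
- We propose self-damped DMTL-ELM and prove that its exact and first-order versions converge at every penalty (Theorem 1). The factor $m$ in the proximal weights of [1] disappears, and the stationarity rate is $O(\log k/k)$ with a polynomial constant.
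- We prove that the random hidden layer makes all critical points nondegenerate up to rotation (Proposition 1). This gives linear convergence to a local minimizer (Theorem 2). For softplus and arctangent nodes, nothing is assumed about the inputs, the labels or the width.
- We show that the proximal threshold, the adaptation of the damping and the nondegeneracy are all needed (Proposition 3).

Section II treats the centralized problem, and Section III the algorithm and its convergence. Section IV contains the examples and Section V concludes. Supporting proofs are in the appendices.

## II. Multi-Task Learning Based on ELM

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\|x\|_G^2=\langle x,Gx\rangle$. A null set is a set of Lebesgue measure zero.

### A. The ELM model

There are $m\ge2$ tasks. Task $t$ has inputs $X_{t1},\dots,X_{tN_t}\in\mathbb R^n$ and labels $T_t\in\mathbb R^{N_t\times d}$. All tasks use the same $L$ hidden nodes, with activation $g$, so the feature matrices are

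$$(H_t)_{il}=g(w_l^TX_{ti}+b_l).\tag{1}$$

The parameters $(w_l,b_l)_{l\le L}$ are random and have a joint density. Task $t$ predicts $H_tUA_t$, where $U\in\mathbb R^{L\times r}$ is shared and $A_t\in\mathbb R^{r\times d}$ is private. Let $\mu_1,\mu_2>0$, $\sigma=\mu_1/m$ and $a=(A_t)_t$. The objective of [1] is

$$f(U,a)=\sum_tF_t(U,A_t),\qquad F_t(U,A)=\tfrac12\|H_tUA-T_t\|^2+\tfrac\sigma2\|U\|^2+\tfrac{\mu_2}2\|A\|^2.\tag{2}$$

For fixed $U$, each task solves a ridge regression. Put

$$S_t(U)=U^TH_t^TH_tU+\mu_2I,\qquad \hat A_t(U)=S_t(U)^{-1}U^TH_t^TT_t.\tag{3}$$

Completing the square, and applying $s/(s^2+\mu_2)\le1/(2\sqrt{\mu_2})$ to the singular values of $H_tU$, gives

$$F_t(U,A)=F_t(U,\hat A_t(U))+\tfrac12\|A-\hat A_t(U)\|^2_{S_t(U)},\qquad \|\hat A_t(U)\|\le\frac{\|T_t\|}{2\sqrt{\mu_2}}.\tag{4}$$

### B. Critical points of the centralized problem

The function $f$ is invariant under $(U,A_t)\mapsto(UO,O^TA_t)$ for orthogonal $O$. We call these maps rotations. At any critical point, the kernel of $\nabla^2f$ therefore contains the tangent space of the orbit,

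$$\{(U\Omega,-\Omega A_1,\dots,-\Omega A_m):\ \Omega^T=-\Omega\}.\tag{5}$$

We call $f$ *nondegenerate* if the kernel equals (5) at every critical point.

**Proposition 1** (Random features are nondegenerate). *Fix $L,r,\mu_1,\mu_2$ and arbitrary labels. In each of the following cases, $f$ is nondegenerate with probability one.*

1. *The activation is $g(s)=\log(1+e^s)$ or $g(s)=\arctan s$, and the inputs are arbitrary.*
2. *The activation is $g(s)=1/(1+e^{-s})$, and the distinct vectors among the $(X_{ti},1)$ are linearly independent over $\mathbb Q$.*
3. *Arbitrary fixed matrices $H_t$ are replaced by $H_t\Theta$, where $\Theta\in\mathbb R^{L\times L}$ is a common random matrix with a density.*

*Proof.* See Appendix A.

The condition in case 2 holds almost surely for inputs sampled from a density, but it can fail for quantized inputs. Case 3 covers those inputs and every other activation. There $\Theta$ may be arbitrarily close to $I$, and it leaves the set of representable predictors unchanged.

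Since $f$ is a polynomial, Łojasiewicz's inequality [16] applies. Near any critical point $x^*$, there are $\alpha\in[\frac12,1)$ and $\kappa>0$ with

$$|f(x)-f(x^*)|^\alpha\le\kappa\|\nabla f(x)\|.\tag{6}$$

The next two lemmas are standard; see [17] for the first and [18], [19] for the second.

**Lemma 1** (Local growth). *If $f$ is nondegenerate, (6) holds with $\alpha=\frac12$ at every critical point. Moreover, every critical point with $\nabla^2f\succeq0$ is a local minimizer, strict up to rotation.*

**Lemma 2** (Global optimality). *A critical point with $\nabla^2f\succeq0$ is a global minimizer if $\operatorname{rank}U<r$ or $r\ge\min\{L,md\}$.*

*Proof of Lemmas 1 and 2.* See Appendix B.

## III. Decentralized Multi-Task Learning with ELM

### A. Problem formulation

Each task belongs to one agent in an undirected graph, and agent $t$ has degree $d_t$.

**Assumption 1.** The graph is connected.

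Agent $t$ keeps a copy $U_t$ of $U$. Let $u=(U_t)_t$, let $Cu$ list the differences $U_i-U_j$ over the edges, and let $B=C^TC$ be the Laplacian. The decentralized problem and its augmented Lagrangian are

$$\min_{u,a}\ F(u,a)=\sum_tF_t(U_t,A_t)\quad\text{s.t.}\quad Cu=0,\tag{7}$$

$$\mathcal L(z)=F(u,a)+\langle\lambda,Cu\rangle+\tfrac\rho2\|Cu\|^2,\qquad z=(u,a,\lambda).\tag{8}$$

At a stationary point of $\mathcal L$, all copies equal one matrix $U$, and $(U,a)$ is a critical point of $f$.

The function $F$ is quadratic in $u$. Its Hessian $K(a)$ in $u$ is block diagonal, with blocks $V\mapsto H_t^TH_tVA_tA_t^T+\sigma V$. Let $\mathcal T=\operatorname{diag}(\tau_tI)$ collect the proximal weights. The parallel prox-linear updates (19) and (23) of [1] can both be written as

$$u^k=u^{k-1}-M(a^{k-1})^{-1}\nabla_u\mathcal L(z^{k-1}),\qquad M(a)=\begin{cases}\mathcal T+K(a)&\text{(exact)},\\ \mathcal T&\text{(first-order)}.\end{cases}\tag{9}$$

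### B. Motivation

After (9), the algorithms of [1] update the multiplier on each edge $e$ by

$$\lambda_e^k=\lambda_e^{k-1}-\rho\gamma_e^k(Cu^k)_e,\qquad 0<\gamma_e^k\le\delta\,\frac{\|(Cu^k-Cu^{k-1})_e\|^2}{\|(Cu^k)_e\|^2},\tag{10}$$

where $\delta>0$. They then minimize over each $A_t$ with a nonnegative proximal term. The condition in Theorem 1 of [1] is

$$\tau_t\ge\rho m(\delta+\tfrac12)d_t-\sigma_0/2,\tag{11}$$

where $\sigma_0\le\sigma$ is a strong convexity modulus of the regularizers. Theorem 2 of [1] adds a Lipschitz constant of $\nabla_UF_t$ to the right-hand side.

**Proposition 2** (Failure of consensus). *There is a two-agent instance on which, for all parameters allowed by these two theorems and the initialization of [1], no accumulation point of either algorithm satisfies $Cu=0$. This remains true if the sign in (10) is reversed.*

*Proof.* See Section IV-A.

Rule (10) forces $\mathcal L$ to decrease. Once $\mathcal L$ falls below $\min f$, no feasible point can be reached. We therefore use a constant dual step and obtain stability from the private variables. For frozen $a$, problem (7) is strongly convex and needs no large penalty, so it is enough that $a$ eventually moves slowly.

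### C. Self-damped DMTL-ELM

Choose any $\rho>0$, $\gamma\in(0,2]$ and $\eta>0$.

**Algorithm 1.** Start from any $z^0$, with $\zeta_t^0=2$ and $E_t^0=0$. For $k=1,2,\dots$, all agents do the following in parallel.

1. Compute $U_t^k$ by (9) and send it to the neighbors.
2. Update the multipliers on the incident edges by
$$\lambda^k=\lambda^{k-1}+\gamma\rho Cu^k.\tag{12}$$
3. Compute $D_t^k=\hat A_t(U_t^k)-A_t^{k-1}$ and $\omega_t^k=k/\log(3+1/\|D_t^k\|)$, with $\omega_t^k=0$ if $D_t^k=0$. Set
$$\zeta_t^k=\max\Big\{\zeta_t^{k-1},\ \Big\lceil\eta(1+E_t^{k-1})(1+\|U_t^k\|^2)+\eta\log(1+\omega_t^k)\Big\rceil\Big\}.\tag{13}$$
4. With $p_t^k=\|D_t^k\|^2/\zeta_t^k$, set
$$A_t^k=A_t^{k-1}+D_t^k/\zeta_t^k,\qquad E_t^k=E_t^{k-1}+p_t^k.\tag{14}$$

Step 4 is the proximal $A$-update of [1] with proximal matrix $(\zeta_t^k-1)S_t(U_t^k)$. Only $U_t^k$ is transmitted, and the agents need not agree on their damping. The first term in (13) accumulates past motion, as AdaGrad-type step sizes do [20]. The second grows without bound unless $D_t^k$ decays geometrically.

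Fix $R_t\ge\max\{\|A_t^0\|,\|T_t\|/(2\sqrt{\mu_2})\}$. By (4) and (14), $\|A_t^k\|\le R_t$ for all $k$. Hence block $t$ of $K(a^k)$ lies between $\sigma I$ and $L_tI$, where $L_t=\sigma+\|H_t\|_2^2R_t^2$ is known to agent $t$. We require only

$$\tau_t>\Big(1+\frac\gamma2\Big)\rho d_t+\begin{cases}-\sigma/2&\text{(exact)},\\ L_t/2&\text{(first-order)}.\end{cases}\tag{15}$$

For $\gamma=1$ and $m\ge3$, this is weaker than the corresponding condition of [1]. Since $B\preceq2\operatorname{diag}(d_tI)$, it corresponds to the factor $(2+\gamma)/4$ that He, Ma and Yuan [21] found optimal for convex problems. Let $\nu>0$ be the minimum of $\sigma$ and the slacks in (15).

### D. Convergence analysis

Assumption 1 and (15) are in force throughout, and all statements cover both versions of (9). The symbols $c,c_0,c_1,c_2$ denote positive constants bounded by a universal polynomial in

$$m,\ \rho^{\pm1},\ \gamma^{-1},\ \eta^{\pm1},\ \mu_1^{\pm1},\ \mu_2^{\pm1},\ \nu^{-1},\ \|z^0\|,\ \max_t\{|\tau_t|,\|H_t\|_2,\|T_t\|,R_t\}.$$

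Write $\Delta^k=u^k-u^{k-1}$, $\bar U^k=\frac1m\sum_tU_t^k$, $x^k=(\bar U^k,a^{k-1})$ and $\bar\zeta^k=\max_t\zeta_t^k$. Put

$$\chi_k=\|\Delta^k\|^2+\|Cu^k\|^2,\qquad \varepsilon_k^2=\chi_k+\sum_t\|D_t^k\|^2.$$

Our potential has the form introduced by Hong [6]: the augmented Lagrangian plus a multiple of a quadratic energy. Convexity in $u$ lets us make that multiple large without enlarging $\rho$. The whole cost then falls on the private updates.

**Lemma 3** (Descent of a potential). *For any damping values $\zeta_t^k\ge1$, there is a sequence $\Phi^k$, with $\Phi^1\le c$ independent of the damping, such that for all $k\ge1$*

$$\Phi^{k+1}\le\Phi^k-\chi_k-\sum_t\Big(\frac{\mu_2}2-\frac{c_1(1+\|U_t^k\|^2)}{\zeta_t^k}\Big)p_t^k,\tag{16}$$

$$\chi_k\le\Phi^k-f(x^k)\le c_2\chi_k.\tag{17}$$

*Proof.* See Appendix C.

**Lemma 4** (Boundedness). *Under (13), $\Phi^k$ converges, and*

$$\sup_k\|u^k\|\le c,\qquad \sum_k\Big(\chi_k+\sum_tp_t^k\Big)\le c,\qquad \bar\zeta^k\le c\log(k+1).$$

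**Lemma 5** (Gradient bound). *For all $k\ge1$,*

$$\|z^k-z^{k-1}\|+\|\nabla\mathcal L(z^k)\|+\|\nabla f(x^k)\|\le c\,\varepsilon_k.$$

*Proof of Lemmas 4 and 5.* See Appendix D.

**Theorem 1** (Convergence at every penalty). *Let $\rho>0$, $\gamma\in(0,2]$ and $\eta>0$, and assume (15). For arbitrary $H_t$, $T_t$, $r$ and $z^0$, the sequence $z^k$ of Algorithm 1 has finite length and converges to a stationary point $z^*$ of $\mathcal L$. For every $k\ge1$,*

$$\min_{1\le j\le k}\|\nabla\mathcal L(z^j)\|^2\le\frac{c\log(k+1)}k.\tag{18}$$

*Moreover, $\|\nabla\mathcal L(z^k)\|^2=o(1/k)$.*

*Proof.* Lemma 4 gives $\sum_{j\le k}\varepsilon_j^2\le c\,\bar\zeta^k$, so (18) follows from Lemma 5. In the rest of the proof, constants may depend on the trajectory.

*Step 1: eventual descent.* Each sequence $\zeta_t^k$ is nondecreasing. If it is unbounded, the bracket in (16) is eventually at least $\mu_2/4$, since $u^k$ is bounded. If it is bounded, then $\omega_t^k$ is bounded by (13), so $\|D_t^k\|$ decays geometrically. Hence there are $\theta\in(0,1)$ and $\kappa_1>0$ such that, for large $k$,

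$$\Phi^{k+1}\le\Phi^k-\kappa_1\varepsilon_k^2/\bar\zeta^k+\theta^k.$$

Let $\Phi^*=\lim\Phi^k$ and $v_k=\Phi^k-\Phi^*+2\theta^k/(1-\theta)$. Then

$$v_k-v_{k+1}\ge\kappa_1\varepsilon_k^2/\bar\zeta^k+\theta^k.\tag{19}$$

In particular, $v_k$ is eventually positive and decreases to zero.

*Step 2: the Łojasiewicz inequality.* We adapt the argument of [22]. Take a closed ball containing all $x^k$. Its critical points with value $\Phi^*$ form a compact set. On an open neighborhood of that set, (6) holds with common constants $\alpha$ and $\kappa$. On the rest of the ball, $\|\nabla f\|+|f-\Phi^*|$ is bounded away from zero.

By (17) and Lemma 5, for large $k$ either $x^k$ lies in this neighborhood or $\varepsilon_k$ exceeds a fixed positive number. In the first case,

$$|\Phi^k-\Phi^*|^\alpha\le|f(x^k)-\Phi^*|^\alpha+(c_2\varepsilon_k^2)^\alpha=O(\varepsilon_k),$$

because $2\alpha\ge1$ and $\varepsilon_k$ is bounded. In the second case the bound $O(\varepsilon_k)$ is immediate. Thus $v_k^{2\alpha}=O(\varepsilon_k^2+\theta^k)$. With (19), there is $\kappa_2>0$ such that, for large $k$,

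$$v_k-v_{k+1}\ge\kappa_2(\varepsilon_k^2+v_k^{2\alpha})/\bar\zeta^k.\tag{20}$$

*Step 3: finite length.* We may increase $\alpha$, so assume $\frac12<\alpha<1$. By (20) and the convexity of $v\mapsto v^{1-2\alpha}$,

$$v_{k+1}^{1-2\alpha}-v_k^{1-2\alpha}\ge(2\alpha-1)\kappa_2/\bar\zeta^k.$$

Hence $v_k=O\big((\log k/k)^{1/(2\alpha-1)}\big)$, and the exponent exceeds one. Summing (20) gives, for some $\epsilon>0$,

$$\sum_{j=k}^{2k-1}\varepsilon_j^2=O(\bar\zeta^{2k}v_k)=O(k^{-1-2\epsilon}).$$

So $\varepsilon_k^2=o(1/k)$, and Cauchy–Schwarz gives $\sum_{j=k}^{2k-1}\varepsilon_j=O(k^{-\epsilon})$. Summing over dyadic blocks shows that $\sum_j\varepsilon_j<\infty$. The remaining claims follow from Lemma 5. ∎

We next identify the limit. For constants $\zeta=(\zeta_t)_t$ with $\zeta_t>1$, let $\Psi_\zeta$ be the map $z^{k-1}\mapsto z^k$ given by (9), (12) and (14). Its fixed points are the stationary points of $\mathcal L$. A fixed point is *unstable* if the Jacobian of $\Psi_\zeta$ there has an eigenvalue of modulus greater than one. Define

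$$G(a)=M(a)-K(a)-\rho B.$$

At a fixed point, let $S=\nabla_a^2F$ and $\mathcal Z=\operatorname{diag}(\zeta_tI)$. For $s>1$, define the symmetric operator

$$\Pi(s)=\nabla^2F+\operatorname{diag}\Big((s-1)M+\rho\Big(1+\frac{\gamma s}{s-1}\Big)B,\ \ \frac{s-1}s(\mathcal Z-I)S\Big).\tag{21}$$

**Lemma 6** (Instability).

1. *A fixed point is unstable if $\Pi(s)$ has a negative eigenvalue for some $s>1$. This holds whenever $\nabla^2f$ has a negative eigenvalue at the corresponding critical point.*
2. *Suppose $G(0)$ is nonsingular. Then preimages of null sets under $\Psi_\zeta$ are null, and the points whose orbits converge to an unstable fixed point form a null set.*

*Proof.* See Appendix E.

The operator $G(0)$ equals $\mathcal T-\rho B$ in the exact version and $\mathcal T-\sigma I-\rho B$ in the first-order version. It is nonsingular for almost all proximal weights, and whenever $\tau_t>2\rho d_t+\sigma$ for all $t$.

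**Theorem 2** (Linear convergence to a local minimizer). *In the setting of Theorem 1, let $f$ be nondegenerate. This has probability one in each case of Proposition 1.*

1. *For every $z^0$, the damping changes only finitely often, and $\|z^k-z^*\|=O(\vartheta^k)$ for some $\vartheta\in(0,1)$.*
2. *If $G(0)$ is nonsingular, then for $z^0$ outside a null set the limit $(U^*,a^*)$ is a local minimizer of $f$, strict up to rotation. It is a global minimizer if $\operatorname{rank}U^*<r$ or $r\ge\min\{L,md\}$.*

*Proof.* By Lemma 1, (20) holds with $\alpha=\frac12$. Since $\bar\zeta^k$ is nondecreasing,

$$v_k=O\big(\exp(-\kappa_2k/\bar\zeta^k)\big),\qquad \varepsilon_k^2=O(\bar\zeta^kv_k).$$

As $\bar\zeta^k=O(\log k)$, there is $\kappa_3>0$ such that, for large $k$,

$$\varepsilon_k\le\exp(-\kappa_3k/\bar\zeta^k).\tag{22}$$

This implies $\omega_t^k\le\bar\zeta^k/\kappa_3$ for all $t$. At any large $k$ with $\bar\zeta^k>\bar\zeta^{k-1}$, rule (13) and Lemma 4 therefore give

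$$\bar\zeta^k\le c+\eta\log(1+\bar\zeta^k/\kappa_3).$$

So $\bar\zeta^k$ is bounded. The nondecreasing integer sequences $\zeta_t^k$ are then eventually constant, and part 1 follows from (22) and Lemma 5.

For part 2, suppose $\nabla^2f(U^*,a^*)$ has a negative eigenvalue, and let the damping be constant from step $k$ on. By Lemma 6, $z^k$ lies in a null set $\mathcal N_{\zeta^k}$ determined by the map $\Psi_{\zeta^k}$. Thus

$$z^0\in(\Psi_{\zeta^k}\circ\dots\circ\Psi_{\zeta^1})^{-1}(\mathcal N_{\zeta^k}).$$

For each finite sequence of integer vectors $\zeta^1,\dots,\zeta^k$, this set is null by Lemma 6. There are countably many such sequences. Outside the union of these sets we have $\nabla^2f(U^*,a^*)\succeq0$, and Lemmas 1 and 2 apply. ∎

The null set in part 2 refers to the whole initial state, including $\lambda^0$.

*Remark.* If global constants are known, the logarithm in (18) can be removed. Use a constant damping

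$$\zeta_t=2+4c_1\big(1+(4/\mu_1+2m^2)\Phi^1\big)/\mu_2.$$

By (17) and (24) below, $\Phi^k\le\Phi^1$ implies $\|U_t^k\|^2\le(4/\mu_1+2m^2)\Phi^1$. By induction, every bracket in (16) is then at least $\mu_2/4$, and the proofs above apply with $\bar\zeta^k$ constant.

## IV. Examples

### A. Failure of the original iteration

Take two adjacent agents with $L=2$, $r=d=1$ and $\mu_1=\mu_2=4$, so that $\sigma=2$. With $\mathbf 1=(1,1)^T$, $q=(1,-1)^T$ and $h>0$, let

$$H_1=H_2=hI,\qquad [T_1,T_2]=hY,\qquad Y=(1+2h^{-2})\mathbf 1\mathbf 1^T+\tfrac12qq^T.\tag{23}$$

Viewing $a$ as a vector in $\mathbb R^2$, we have $f=\frac{h^2}2\|Ua^T-Y\|^2+2\|U\|^2+2\|a\|^2$. Its critical points satisfy

$$Ya=(\|a\|^2+4h^{-2})U,\qquad YU=(\|U\|^2+4h^{-2})a.$$

Taking inner products gives $\|U\|=\|a\|$. Subtracting the equations then gives $U=a$, since $Y\succ0$. So either $U=a=\pm\mathbf 1$, or $U=a\in\mathbb Rq$ with $\|a\|\le1$. In the second case, the second derivative in the direction $(\mathbf 1,\mathbf 1)$ is $4h^2\|a\|^2-8h^2<0$. As $f$ is coercive, its global minimizers are $\pm(\mathbf 1,\mathbf 1)$.

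*Proof of Proposition 2.* The initialization of [1] is $U_t^0=\mathbf 1$, $A_t^0=1$, $\lambda^0=0$, so $\mathcal L(z^0)=\min f$. The local gradients $\nabla_UF_t=\mp h^2q/2$ are nonzero there, so $\Delta^1\ne0$.

Step (9) lowers $\mathcal L$ by $\|\Delta^k\|^2_{M-(K+\rho B)/2}$. Here $B\preceq2I$, and block $t$ of $K$ is $(2+h^2(A_t^{k-1})^2)I$. Under the condition of either theorem of [1], the decrease is therefore at least

$$\sum_t\Big(2\rho\delta+\tfrac12h^2(A_t^{k-1})^2\Big)\|\Delta_t^k\|^2.$$

With either sign, step (10) raises $\mathcal L$ by at most $\rho\delta\|C\Delta^k\|^2\le2\rho\delta\|\Delta^k\|^2$. The $A$-step does not raise it. Hence $\mathcal L(z^k)\le\mathcal L(z^1)<\min f$ for all $k\ge1$, whereas $\mathcal L\ge\min f$ wherever $Cu=0$. ∎

### B. Sharpness

**Proposition 3.**

1. *On every connected bipartite graph, Theorem 1 fails if equality is allowed in (15).*
2. *For the exact version on two agents, fix any parameters satisfying (15) with $G(0)$ nonsingular, and replace (13) by any constants $\zeta_t>1$. There are data for which the iteration converges only from a null set of initial points.*
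3. *For degenerate $f$, the convergence in Theorem 1 need not be linear.*

*Proof.* 1) Take $H_t=0$, so that $L_t=\sigma$, and take equality in (15). Fix $V\neq0$, and let $U_t^0=V$ on one side of the bipartition and $U_t^0=-V$ on the other. Then $(Bu^0)_t=2d_tU_t^0$. Substitution shows that $u^k=(-1)^ku^0$ and $\lambda^k=\frac{\gamma\rho}2Cu^k$ solve (9) and (12) in both versions.

2) Use the data (23). By Lemma 6, it suffices to show that the fixed points with $U=a=\pm\mathbf 1$ are unstable, because all others have negative curvature. Test (21) on the direction with components $(q/2-\mathbf 1,\,1)$ at agent 1 and zero at agent 2. The value of the quadratic form is

$$17-\frac{h^2}2+\frac52\Big[(s-1)(\tau_1+2+h^2)+\rho\Big(1+\frac{\gamma s}{s-1}\Big)\Big]+\frac{s-1}s(\zeta_1-1)(2h^2+4).$$

For $s=1+1/(10\zeta_1)$, the coefficient of $h^2$ is at most $-\frac14$. So the value is negative for large $h$.

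3) Take two identical scalar tasks with $H_t=T_t=\sigma=\mu_2=1$. Run the exact version with equal weights $\tau>0$ from $U_t^0=A_t^0=1$, $\lambda^0=0$. The agents remain identical, and

$$U^k=\frac{\tau U^{k-1}+A^{k-1}}{\tau+1+(A^{k-1})^2},\qquad \hat A(U)=\frac U{1+U^2}.$$

The limit satisfies $U=A/(1+A^2)$ and $A=U/(1+U^2)$, so it is zero. On the other hand,

$$\min\{U^k,A^k\}\ge\frac{\min\{U^{k-1},A^{k-1}\}}{(1+(A^{k-1})^2)(1+(U^k)^2)}.$$

Under linear convergence the product of these denominators would be finite, and the limit would be positive. ∎

## V. Conclusions

Local damping of the private weights makes decentralized multi-task ADMM converge at every penalty, under a sharp condition on the proximal weights and with no extra messages. The random hidden layer of the ELM supplies the nondegeneracy needed for linear convergence to a local minimizer. We have not bounded the contraction factor $\vartheta$, and global optimality is proved only in the cases of Lemma 2. It remains open whether Proposition 1 holds for sigmoid nodes with arbitrary inputs and no mixing matrix.

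## Appendix A: Proof of Proposition 1

*Case 3.* The argument follows the proofs of generic nondegeneracy under linear perturbations in [23], [24]. Put $V=\Theta U$ and $\Sigma=\frac{\mu_1}2(\Theta\Theta^T)^{-1}$. Minimizing $f$ over $a$ gives

$$\phi(V)=\psi(VV^T)+\langle\Sigma,VV^T\rangle,\qquad \psi(Y)=\frac{\mu_2}2\sum_t\operatorname{tr}\big[T_t^T(H_tYH_t^T+\mu_2I)^{-1}T_t\big].$$

The function $\psi$ is smooth near the positive semidefinite cone in the space $\mathbb S$ of symmetric $L\times L$ matrices. By (4), the critical points of $f$ and $\phi$ correspond, and their Hessian kernels have equal dimension. Also, $\Theta\mapsto\Sigma$ is a submersion on invertible matrices, so preimages of null sets are null. It therefore suffices to prove the following for almost every $\Sigma\in\mathbb S$: at each critical point $V$ of $\phi$, every Hessian kernel vector has the form $V\Omega$ with $\Omega$ skew.

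For $0\le j\le L$, let

$$\mathcal M_j=\{(Y,Z)\in\mathbb S^2:\ Y\succeq0,\ \operatorname{rank}Y=j,\ ZY=0\}.$$

This is a smooth vector bundle whose base has dimension $Lj-j(j-1)/2$ and whose fibers have dimension $(L-j)(L-j+1)/2$. Hence $\dim\mathcal M_j=\dim\mathbb S$. Its tangent vectors are the pairs $(\dot Y,\dot Z)$ such that the quadratic form $\dot Y$ vanishes on $\ker Y$ and $Z\dot Y+\dot ZY=0$.

Define $\pi_j(Y,Z)=Z-\nabla\psi(Y)$. Its critical values form a null set by Sard's theorem. The subset $\{\operatorname{rank}Z<L-j\}$ is null in $\mathcal M_j$, so its image is also null. Take $\Sigma$ outside these sets for all $j$.

Let $V$ be a critical point of rank $j$, and put $Y=VV^T$ and $Z=\nabla\psi(Y)+\Sigma$. Then $\nabla\phi(V)=2ZV=0$, so $(Y,Z)\in\pi_j^{-1}(\Sigma)$. By the choice of $\Sigma$, the differential of $\pi_j$ is invertible there, and $\ker Z=\operatorname{range}V$.

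Let $\dot V\in\ker\nabla^2\phi(V)$. With $\dot Y=\dot VV^T+V\dot V^T$ and $\dot Z=\nabla^2\psi(Y)[\dot Y]$, this says that $Z\dot V+\dot ZV=0$. Multiplying by $V^T$ gives $Z\dot Y+\dot ZY=0$. So $(\dot Y,\dot Z)$ is tangent to $\mathcal M_j$ and is annihilated by $d\pi_j$. It follows that $\dot Y=\dot Z=0$ and $Z\dot V=0$.

Thus $\dot V=V\Lambda$ for some $\Lambda$, and $V(\Lambda+\Lambda^T)V^T=0$. If $P$ is the orthogonal projector onto the row space of $V$, then $P(\Lambda+\Lambda^T)P=0$. Consequently $\Omega=P\Lambda-\Lambda^TP-P\Lambda P$ is skew, and $V\Omega=\dot V$.

*Reduction of cases 1 and 2.* Let $X_1,\dots,X_N$ be the distinct inputs and $H\in\mathbb R^{N\times L}$ their feature matrix. Each $H_t$ is a fixed selection of rows of $H$. Let $\mathcal N\subset\mathbb R^{N\times L}$ be the set of matrices $H$ for which $f$ is degenerate. It is defined by a first-order formula in polynomials, so it is semialgebraic by the Tarski–Seidenberg theorem [25].

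By case 3, $\{\Theta:H\Theta\in\mathcal N\}$ is null for every $H$. By Fubini's theorem, $\mathcal N\Theta^{-1}$ is null for some invertible $\Theta$, so $\mathcal N$ is null. Being semialgebraic, it lies in the zero set of a nonzero polynomial $Q$.

Substituting (1) makes $Q(H)$ a real analytic function of $(w_l,b_l)_l$. Its zero set is null unless it vanishes identically. We rule this out in each case.

*Case 1.* We separate the nodes by their complex singularities, an idea used for network identifiability in [26]. For both activations, $g'$ is meromorphic on $\mathbb C$, and its poles are simple, nonzero and purely imaginary. Fix one pole $s_0$, with residue $\varrho\ne0$.

Since the inputs are distinct, we can choose the parameters so that the $NL$ real numbers $y_{il}=w_l^TX_i+b_l$ are distinct. If $Q(H)$ vanishes identically, shifting all biases by $s$ gives

$$Q\big((g(y_{il}+s))_{i,l}\big)=0\qquad\text{for all }s\in\mathbb R.$$

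This identity persists under analytic continuation along any path avoiding the poles. The pole sets of different entries have different real parts. Consider a loop based at $0$ that winds once around $s_0-y_{il}$ and around no other pole. It adds $2\pi\sqrt{-1}\,\varrho$ to entry $(i,l)$ and leaves all other entries unchanged.

Composing such loops shows that $Q$ vanishes on a translate of $2\pi\sqrt{-1}\,\varrho\,\mathbb Z^{N\times L}$. This is a product of infinite sets, so $Q=0$, a contradiction.

*Case 2.* Here $H_{il}=1/(1+\exp(-w_l^TX_i-b_l))$. Clearing denominators turns $Q(H)$ into a nonzero polynomial in these exponentials. By rational independence, distinct monomials become exponentials of distinct linear forms in $(w_l,b_l)_l$. Such functions are linearly independent, so $Q(H)$ does not vanish identically. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $x$ be near the compact orbit of a critical point $x^*$. Rotations are isometries that preserve $f$, so we may assume that $x^*$ is the point of the orbit nearest to $x$. Then $v=x-x^*$ is orthogonal to (5), which is the Hessian kernel. Taylor's theorem gives $\|v\|=O(\|\nabla f(x)\|)$ and $|f(x)-f(x^*)|=O(\|v\|^2)$. If the Hessian is positive semidefinite, it also bounds $f(x)-f(x^*)$ below by a positive multiple of $\|v\|^2$. ∎

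*Lemma 2.* Let $A=[A_1,\dots,A_m]$, and let $Y$ stack $U$ on top of $A^T$. Then $f$ is a convex function of $YY^T$ with gradient $\Xi/2$, where

$$\Xi=\begin{pmatrix}\mu_1I&\Gamma\\ \Gamma^T&\mu_2I\end{pmatrix},\qquad \Gamma=\big[H_t^T(H_tUA_t-T_t)\big]_{t=1}^m.$$

Criticality means $\Xi Y=0$. By convexity, $\Xi\succeq0$ then implies global optimality.

If $Uv=0$ for a unit vector $v$, then $Yv=0$, because $\mu_2A^T=-\Gamma^TU$. The second derivative in the direction $yv^T$ is then $y^T\Xi y$, so $\Xi\succeq0$.

Otherwise $\operatorname{rank}U=r\ge\min\{L,md\}$, and $\Xi$ has at least $r$ zero eigenvalues. By interlacing, it has at least $\max\{L,md\}$ positive ones. Its size is $L+md$, so again $\Xi\succeq0$. ∎

## Appendix C: Proof of Lemma 3

*Preliminaries.* Let $\bar u$ have all blocks equal to the mean of the blocks of $u$. Summing along a path gives $\|U_t-U_1\|^2\le m\|Cu\|^2$. Together with $\|Cu\|^2=\langle Bu,u-\bar u\rangle$, this yields

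$$\|u-\bar u\|\le m\|Cu\|,\qquad \|Cu\|\le m\|Bu\|.\tag{24}$$

Write $M_k,G_k,K_k$ for the values of $M,G,K$ at $a^k$. Let $\ell\in[1,c]$ bound the operator norms of $M_k$, $G_k$ and $K_k+\rho B$. Put

$$y^k=(u^k,a^{k-1},\lambda^{k-1}),\qquad \xi^k=\nabla_uF(u^k,a^k)-\nabla_uF(u^k,a^{k-1}).$$

Since $\mathcal L$ is quadratic in $u$, (9) gives

$$\nabla_u\mathcal L(y^k)=-G_{k-1}\Delta^k.\tag{25}$$

By (9) at the next step and (12),

$$-M_k\Delta^{k+1}=\nabla_u\mathcal L(z^k)=-G_{k-1}\Delta^k+\gamma\rho Bu^k+\xi^k.\tag{26}$$

From $\nabla_UF_t=H_t^T(H_tUA-T_t)A^T+\sigma U$ and (14),

$$\|\xi_t^k\|\le\big(2R_t\|H_t\|_2^2\|U_t^k\|+\|H_t\|_2\|T_t\|\big)\|D_t^k\|/\zeta_t^k.\tag{27}$$

*The quadratic energy.* Let $W=\mathcal T+\sigma I-\frac{\gamma\rho}2B$ in the exact version and $W=\mathcal T-\frac{\gamma\rho}2B$ in the first-order version. In the exact version,

$$W-G_k=\sigma I+(1-\tfrac\gamma2)\rho B,\qquad W+G_k=2\mathcal T+\sigma I-(1+\tfrac\gamma2)\rho B.$$

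In the first-order version,

$$W-G_k=K_k+(1-\tfrac\gamma2)\rho B,\qquad W+G_k=2\mathcal T-K_k-(1+\tfrac\gamma2)\rho B.$$

Since $\gamma\le2$ and $B\preceq2\operatorname{diag}(d_tI)$, condition (15) gives in both cases

$$W\pm G_k\succeq\nu I,\qquad W\succeq\nu I,\qquad M_k\succeq W+\tfrac{\gamma\rho}2B.\tag{28}$$

By polarization, $2\langle G_kv,v'\rangle\le\|v\|^2_{W-\nu I}+\|v'\|^2_{W-\nu I}$ for all $v,v'$. Define

$$\mathcal P^k=\tfrac{\gamma\rho}2\|Cu^k\|^2+\tfrac12\|\Delta^k\|_W^2.$$

Take the inner product of (26) with $\Delta^{k+1}$, and use $2\langle Bu^k,\Delta^{k+1}\rangle=\|Cu^{k+1}\|^2-\|Cu^k\|^2-\|C\Delta^{k+1}\|^2$. With (28), we obtain

$$\|\Delta^{k+1}\|_W^2+\tfrac{\gamma\rho}2\big(\|Cu^{k+1}\|^2-\|Cu^k\|^2\big)\le\langle G_{k-1}\Delta^k-\xi^k,\Delta^{k+1}\rangle.$$

The polarization bound and Young's inequality now give

$$\mathcal P^{k+1}-\mathcal P^k\le-\tfrac\nu4\big(\|\Delta^k\|^2+\|\Delta^{k+1}\|^2\big)+\|\xi^k\|^2/\nu.\tag{29}$$

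*The Lagrangian.* Three updates lead from $y^k$ to $y^{k+1}$. The dual update raises $\mathcal L$ by $\gamma\rho\|Cu^k\|^2$. By (4), the update of $A_t$ lowers it by

$$\tfrac12\big(1-(1-1/\zeta_t^k)^2\big)\|D_t^k\|^2_{S_t(U_t^k)}\ge\tfrac{\mu_2}2p_t^k.$$

The update of $u$ lowers it by $\frac12\|\Delta^{k+1}\|^2_{M_k+G_k}$, which is nonnegative by (28). Hence

$$\mathcal L(y^{k+1})-\mathcal L(y^k)\le\gamma\rho\|Cu^k\|^2-\tfrac{\mu_2}2\sum_tp_t^k.\tag{30}$$

By (24) and (26), with $c_0=3m^2\ell^2(1+\gamma\rho)/(\gamma\rho)^2$,

$$(1+\gamma\rho)\|Cu^k\|^2\le c_0\big(\|\Delta^k\|^2+\|\Delta^{k+1}\|^2+\|\xi^k\|^2\big).\tag{31}$$

*The potential.* Set

$$\Phi^k=\mathcal L(y^k)+\beta\mathcal P^k,\qquad \beta=\frac{4(c_0+1)}\nu+\frac{2(\ell m^2+1)}{\min\{\nu,\gamma\rho\}}.$$

Combining (29)–(31) gives

$$\Phi^{k+1}-\Phi^k\le-\chi_k-\tfrac{\mu_2}2\sum_tp_t^k+(c_0+\beta/\nu)\|\xi^k\|^2,$$

and (27) turns this into (16).

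Next, $f(x^k)=\mathcal L(\bar u^k,a^{k-1},\lambda^{k-1})$. Expanding the quadratic around $u^k$ and using (24) and (25),

$$|\mathcal L(y^k)-f(x^k)|\le\ell m\|\Delta^k\|\|Cu^k\|+\tfrac12\ell m^2\|Cu^k\|^2\le\ell m^2\chi_k.$$

Since $(\ell m^2+1)\chi_k\le\beta\mathcal P^k\le c\chi_k$, we obtain (17). Finally, $\Phi^1$ involves only $z^0$ and $u^1$, and $\|\Delta^1\|\le\|\nabla_u\mathcal L(z^0)\|/\nu$. So $\Phi^1\le c$. ∎

## Appendix D: Proofs of Lemmas 4 and 5

*Lemma 4.* By (13), the bracket in (16) is at least

$$\frac{\mu_2}2-\frac{c_1}{\eta(1+E_t^{k-1})}.$$

This is at least $\mu_2/4$ once $E_t^{k-1}\ge\bar E:=4c_1/(\eta\mu_2)$. Since $p_t^k\le4R_t^2$, the sum of $p_t^k$ over the indices with $E_t^{k-1}<\bar E$ is at most $\bar E+4R_t^2$. Therefore

$$\Phi^{k+1}\le\Phi^k-\chi_k-\frac{\mu_2}4\sum_tp_t^k+e_k,\qquad e_k\ge0,\qquad \sum_ke_k\le\frac{c_1}\eta\sum_t(\bar E+4R_t^2).$$

By (17), $\Phi^k\ge\frac{\mu_1}2\|\bar U^k\|^2+\chi_k\ge0$. It follows that $\Phi^k\le c$, that $\Phi^k$ converges, and that the series in the lemma is at most $c$. With (24) we get $\|u^k\|\le c$. As $E_t^k\le c$ and $\omega_t^k\le k$, rule (13) gives $\bar\zeta^k\le c\log(k+1)$. ∎

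*Lemma 5.* The bound on $z^k-z^{k-1}$ follows from (12) and (14). The bound on $\nabla\mathcal L(z^k)$ follows from (26), (27), Lemma 4 and

$$\nabla_\lambda\mathcal L(z^k)=Cu^k,\qquad \nabla_{A_t}\mathcal L(z^k)=-(1-1/\zeta_t^k)S_t(U_t^k)D_t^k.$$

The blocks of any vector in the range of $C^T$ sum to zero. Hence (25) gives $\|\sum_t\nabla_UF_t(U_t^k,A_t^{k-1})\|\le c\varepsilon_k$. Also $\nabla_AF_t(U_t^k,A_t^{k-1})=-S_t(U_t^k)D_t^k$. By boundedness and (24), replacing each $U_t^k$ by $\bar U^k$ changes these gradients by at most $c\|Cu^k\|$. This bounds $\nabla f(x^k)$. ∎

## Appendix E: Proof of Lemma 6

The reduction to a symmetric eigenvalue problem follows [7], [8]. The passage from instability to a null set follows [27].

*Part 1.* Write $\nabla^2F=\begin{pmatrix}K&J\\J^T&S\end{pmatrix}$. Update (14) reads

$$\zeta_tS_t(U_t^k)(A_t^k-A_t^{k-1})=-\nabla_AF_t(U_t^k,A_t^{k-1}).$$

The increments vanish at a fixed point, so the derivatives of $M$ and $S_t$ do not enter the linearization. A nonzero vector $(\dot u,\dot a,\dot\lambda)$ is thus an eigenvector of the Jacobian with eigenvalue $s$ exactly when

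$$\begin{aligned}&(s-1)M\dot u+(K+\rho B)\dot u+J\dot a+C^T\dot\lambda=0,\\ &(s-1)\mathcal ZS\dot a+S\dot a+sJ^T\dot u=0,\\ &(s-1)\dot\lambda=\gamma\rho sC\dot u.\end{aligned}$$

For $s>1$, eliminating $\dot\lambda$ and dividing the second equation by $s$ gives $\Pi(s)(\dot u,\dot a)=0$.

For large $s$ we have $\Pi(s)\succ0$. Indeed, $M\succ0$, the lower diagonal block is at least $\mu_2I$, and $J$ does not depend on $s$. So if $\Pi(s_0)$ has a negative eigenvalue, then $\Pi(s)$ is singular for some $s>s_0$, and the fixed point is unstable.

If $\nabla^2f$ is negative in a direction $(V,\dot a)$, take $\dot u=(V,\dots,V)$. Then $B\dot u=0$, and as $s\downarrow1$ the quadratic form of $\Pi(s)$ at $(\dot u,\dot a)$ tends to that negative value.

*Part 2.* The map $\Psi_\zeta$ is real analytic on the whole space. It is a composition of three block updates, so its Jacobian determinant is

$$\det\big(M(a)^{-1}G(a)\big)\prod_t(1-1/\zeta_t)^{rd}.$$

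This is nonzero at $a=0$, and hence almost everywhere. So $\Psi_\zeta$ is a local diffeomorphism off a null set, and preimages of null sets are null.

Let $\mathcal J$ be the Jacobian at an unstable fixed point. Split the space into invariant subspaces $\mathcal V_+\ne\{0\}$ and $\mathcal V_0$, belonging to the eigenvalues of modulus $>1$ and $\le1$. Choose norms and numbers $\theta_+>\theta_0>1$ such that $|\mathcal Jv|\ge\theta_+|v|$ on $\mathcal V_+$ and $|\mathcal Jv|\le\theta_0|v|$ on $\mathcal V_0$. Use the maximum of the two norms on the direct sum. Take a closed ball about the fixed point on which $\Psi_\zeta-\mathcal J$ has Lipschitz constant at most $(\theta_+-\theta_0)/2$.

Suppose two points of the ball have a difference $v$ with $|v_+|\ge|v_0|$. Then the difference $v'$ of their images satisfies

$$|v'_+|\ge\tfrac12(\theta_++\theta_0)|v_+|\ge|v'_0|.$$

If $v\ne0$, iterating this shows that the two orbits cannot both stay in the ball. The closed set of points whose orbits stay in the ball therefore meets each translate of $\mathcal V_+$ at most once. By Fubini's theorem it is null.

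The interiors of countably many such balls cover all unstable fixed points. An orbit converging to one of these points eventually stays in one of the balls. Its initial point thus lies in a countable union of iterated preimages of null sets, which is null. ∎
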